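\documentclass[sigconf,nonacm]{acmart}
\usepackage{bm}
\newcommand{\tran}{{\mathrm{T}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Dir}{\mathcal{D}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\hpi}{\hat{\bm{\pi}}}

\begin{document}

\title{A Short Proof of Entrywise Error Bounds for Spectral Ranking on Semi-Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The spectral method estimates Bradley-Terry-Luce scores by the stationary distribution of a Markov chain built from pairwise comparisons. Using a leave-one-out analysis, Lee, Makur, and Singh showed that its entry-wise error keeps the Erd\H{o}s-R\'{e}nyi rate on semi-random graphs that satisfy a spectral gap condition and a variation condition. We give a short proof of this theorem. One energy estimate measures how far the comparisons can move a coordinate of the estimator. Talagrand's inequality turns it into a bound on the fluctuations, and resampling one comparison turns it into a bound on the bias. The argument applies to a fixed graph, so the variation condition is not needed. It also allows edge weights, which gives the optimal rate for the reweighted spectral method on graphs of logarithmic degree.
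\end{abstract}

\maketitle

\section{Introduction}
\emph{Ranking from pairwise comparisons} asks for the strengths of $n$ items given the outcomes of contests between some of the pairs. In the Bradley-Terry-Luce (BTL) model \cite{BT,Luce}, each item has a positive score, and the two items in a contest win with probabilities proportional to their scores. The \emph{spectral method}, or rank centrality \cite{NOS}, runs a random walk that moves from losers to winners and reports its stationary distribution. If every pair is sampled with probability $p\gtrsim\log(n)/n$ and then compared $k$ times, the relative $\ell^\infty$ error of this method has the optimal order $\sqrt{\log(n)/(npk)}$ \cite{CFMW}.

Lee, Makur, and Singh \cite[Theorem 3.1]{LMS} extended this guarantee to a \emph{semi-random adversary}, who may raise each sampling probability above $p$. They assume that the population chain keeps a spectral gap and that the sampling probabilities at each item are not too uneven. Their proof builds two leave-one-out chains for every item and controls a system of interdependent error terms. It also needs an $\ell^2$ error bound, an eigenvector perturbation theorem, and a spectral norm bound for the noise.

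\emph{In this work, we prove the same theorem without any of these ingredients.} We condition on the graph and treat each coordinate of the estimator as a function of independent bits. Solving one linear equation assigns a sensitivity to every bit. On a graph of maximum degree $d$ with a constant spectral gap, the sensitivities have $\ell^2$ norm $O(1/\sqrt{dk})$ and $\ell^\infty$ norm $O(1/(dk))$. The first bound gives fluctuations of order $\sqrt{\log(n)/(dk)}$, and the second gives a bias of order $\log(n)/(dk)$.

\subsection{Contributions}
\begin{itemize}
\item We reprove \cite[Theorem 3.1]{LMS} without its variation condition and with the smallest density constant that its statement allows (Theorem~\ref{thm:main}). The outside tools are the inequalities of Chernoff, Hoeffding, and Talagrand, each used once.
\item The proof gives the same rate on any fixed weighted graph with a spectral gap (Theorem~\ref{thm:fixed}).
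\item As a consequence, the reweighted spectral method attains the optimal rate on sparse semi-random graphs, a case left open in \cite{LMS} (Section~\ref{sec:weighted}).
\end{itemize}

\subsection{Related Work}
The $\ell^2$ error of the spectral method was bounded in \cite{NOS}. The sharp entry-wise bounds for Erd\H{o}s-R\'{e}nyi graphs in \cite{CFMW,CGZ} use leave-one-out arguments that rely on the randomness of the edges, as does \cite{LMS}. Fixed designs are treated in \cite{FLWY} under stronger density assumptions. The closest later work is by Yang and Ma \cite{YM}, who use a level-set argument to handle every fixed graph with large enough algebraic connectivity. They need neither condition of \cite{LMS}, but their semi-random rate is $\sqrt{\log^3(n)/(npk)}$, so it does not imply the theorem considered here. We know of no earlier proof of that theorem other than the one in \cite{LMS}.

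Several of our steps adapt known ideas. Expressing a change of stationary distribution through a Poisson equation goes back to Schweitzer \cite{Schweitzer}. Comparison of Dirichlet forms and the mixing estimate that we use are standard \cite{LPW}, and the former appears in the analysis of rank centrality in \cite{NOS}. Our use of Talagrand's inequality \cite{Talagrand}, with weights read from a vector that depends on the sample, follows the treatment of eigenvalues in \cite{AKV}. Bounding a bias by resampling one observation is familiar from algorithmic stability \cite{BE}. Finally, analyses of the maximum likelihood estimator in \cite{YCOM,HLX}, which build on \cite{Chen}, also pay the logarithmic cost of inverting a Laplacian only on a second-order term. What we add is the sensitivity estimate of Lemma~\ref{lem:sens} and the observation that it controls both the fluctuations and the bias.

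\subsection{Notation}
Vectors are columns, $\bm{1}$ is the all-ones vector, $\bm{e}_a$ is a standard basis vector, and $[n]=\{1,\dots,n\}$. For a positive probability vector $\bpi$, we write $\langle\bm{u},\bm{v}\rangle_{\bpi}=\sum_i\pi_iu_iv_i$, with norm $\|\cdot\|_{\bpi}$, and $\pi_*=\min_i\pi_i$. Thus
\begin{equation}\label{eq:norms}
\sqrt{\pi_*}\,\|\bm{u}\|_\infty\le\|\bm{u}\|_{\bpi}\le\|\bm{u}\|_\infty .
\end{equation}
We write $\lambda_2(S)$ for the eigenvalue of $S$ with the second largest modulus. Logarithms are natural.

\section{Problem Formulation}
\subsection{Bradley-Terry-Luce Model}
The scores are normalized to form a probability vector $\bpi$ with dynamic range at most $h$, that is, $\max_i\pi_i\le h\pi_*$. Item $j$ beats item $i$ with probability $p_{ij}=\pi_j/(\pi_i+\pi_j)$.

\subsection{Semi-Random Observation Graph Model}
A \emph{semi-random graph} with base probability $p$ contains each pair $\{i,j\}$ independently with some probability $q_{ij}\in[p,1]$. Given the graph, each edge receives $k$ comparisons, and all comparisons are independent.

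We index the individual comparisons by $l$ and collect their outcomes in a vector of bits $\bm{Z}=(Z_l)$. If comparison $l$ is between $i<j$, then $Z_l=1$ means that $j$ wins. Let $\hat p_{ij}$ be the fraction of the comparisons on the edge $\{i,j\}$ that $j$ wins, so that $\hat p_{ij}+\hat p_{ji}=1$.

\subsection{Spectral BTL Estimation}
Give the edges symmetric weights $w_{ij}\in[0,1]$ that do not depend on $\bm{Z}$, and set $w_{ij}=0$ for all other pairs. The \emph{unweighted} method gives every edge weight $1$. Let $d=\max_i\sum_jw_{ij}$. The canonical and empirical Markov matrices have off-diagonal entries
\[
S_{ij}=\frac{w_{ij}p_{ij}}{d},\qquad \hat S_{ij}=\frac{w_{ij}\hat p_{ij}}{d},
\]
and diagonal entries that make each row sum to $1$. The estimator $\hpi$ is a stationary distribution of $\hat S$, chosen by any fixed rule if there are several.

Since $\pi_iS_{ij}=\pi_jS_{ji}$, the matrix $S$ is self-adjoint for $\langle\cdot,\cdot\rangle_{\bpi}$ and $\bpi^\tran S=\bpi^\tran$. Its Dirichlet form is
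\[
\Dir(\bm{u})\triangleq\langle\bm{u},(I-S)\bm{u}\rangle_{\bpi}
=\frac1d\sum_{i<j}w_{ij}\frac{\pi_i\pi_j}{\pi_i+\pi_j}(u_i-u_j)^2,
\]
and the coefficients satisfy
\begin{equation}\label{eq:cond}
\frac{\pi_*}{2}\le\frac{\pi_i\pi_j}{\pi_i+\pi_j}\le\min\{\pi_i,\pi_j\}.
\end{equation}
By the spectral theorem, $1-|\lambda_2(S)|\ge\gamma$ implies
\begin{equation}\label{eq:gap}
\Dir(\bm{u})\ge\gamma\|\bm{u}\|_{\bpi}^2
\quad\text{for all }\bm{u}\in\mathcal{H}\triangleq\{\bm{u}:\bpi^\tran\bm{u}=0\}.
\end{equation}

\section{Main Results on Spectral Method}
\subsection{Entry-Wise Error Bounds}
Our goal is the following form of the theorem of Lee, Makur, and Singh.

\begin{theorem}[Error Bound for Semi-Random Graphs]\label{thm:main}
Fix $h\ge1$ and $\gamma\in(0,1)$. Run the unweighted spectral method on a semi-random graph with base probability $p$, and suppose that
\[
\Prob\bigl(1-|\lambda_2(S)|\le\gamma\bigr)\le n^{-5}.
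\]
Let $c_0=10240h^2/\gamma^2$. If $np\ge c_0\log(n)$, $k\ge5$, and $n$ is sufficiently large, then with probability at least $1-11n^{-5}$,
\[
\frac{\|\hpi-\bpi\|_\infty}{\|\bpi\|_\infty}\le\frac{C_1h}{\gamma}\sqrt{\frac{\log(n)}{npk}},
\]
where $C_1$ is a universal constant.
\end{theorem}

The statement in \cite{LMS} has the factor $c_1/\gamma+c_2$ and asks for some $c_0\ge10240h^2/\gamma^2$. It follows with $c_1=C_1h$ and any $c_2>0$. That statement also assumes the variation condition $n\sum_jq_{ij}^2\le s(\sum_jq_{ij})^2$ for all $i$ and a constant $s$, which we do not use.

\subsection{Bounds for Fixed Graphs}
We obtain Theorem~\ref{thm:main} by conditioning on the graph and applying the next result. Both are proved in Section~\ref{sec:analysis}.

\begin{theorem}[Error Bound for Fixed Graphs]\label{thm:fixed}
There are universal constants $C$ and $n_0\ge10$ with the following property. Fix a weighted graph for which \eqref{eq:gap} holds with some $\gamma\in(0,1]$. Suppose that $n\ge\max\{n_0,h/\gamma\}$ and
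\[
\varepsilon\triangleq\frac h\gamma\sqrt{\frac{\log(n)}{dk}}\le\frac1{200}.
\]
Then, with probability at least $1-9n^{-5}$, the stationary distribution $\hpi$ is unique and
\[
\frac{\|\hpi-\bpi\|_\infty}{\|\bpi\|_\infty}\le\max_i\left|\frac{\hat\pi_i}{\pi_i}-1\right|\le C\varepsilon .
\]
\end{theorem}

\section{Main Results on Weighted Spectral Method}\label{sec:weighted}
This section records consequences that are not needed for Theorem~\ref{thm:main}. Let $\lambda$ be the second smallest eigenvalue of the Laplacian $\sum_{i<j}w_{ij}(\bm{e}_i-\bm{e}_j)(\bm{e}_i-\bm{e}_j)^\tran$.

\begin{corollary}[Error Bound from Algebraic Connectivity]\label{cor:weighted}
Fix $h,r\ge1$. Suppose that a fixed weighted graph has $d\le rnp$ and $\lambda\ge np/r$, and that $npk\ge400^2r^3h^4\log(n)$. For sufficiently large $n$, with probability at least $1-9n^{-5}$,
\[
\frac{\|\hpi-\bpi\|_\infty}{\|\bpi\|_\infty}\le2Cr^{3/2}h^2\sqrt{\frac{\log(n)}{npk}}.
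\]
\end{corollary}
\begin{proof}
Let $\bm{u}\in\mathcal{H}$ have arithmetic mean $\bar u$. By \eqref{eq:cond},
\[
\Dir(\bm{u})\ge\frac{\pi_*\lambda}{2d}\|\bm{u}-\bar u\bm{1}\|_2^2
\ge\frac{\lambda}{2hd}\|\bm{u}-\bar u\bm{1}\|_{\bpi}^2
\ge\frac{\lambda}{2hd}\|\bm{u}\|_{\bpi}^2 .
\]
Apply Theorem~\ref{thm:fixed} with $\gamma=\lambda/(2hd)$, which is at most $1$ because $\lambda\le2d$. Here $h/\gamma\le2r^2h^2$ and $\varepsilon\le2r^{3/2}h^2\sqrt{\log(n)/(npk)}\le1/200$.
\end{proof}

Suppose that $np\ge c\log(n)$ for a large enough constant $c$. Yang et al.\ \cite[Section 3]{YCOM} show that, with high probability, an Erd\H{o}s-R\'{e}nyi graph with parameter $p$ has $\lambda\ge c'np$ for a constant $c'>0$. They also give an algorithm that takes any supergraph of it and, without seeing the outcomes, returns weights in $[0,1]$ with $d\le2np$ and $\lambda\ge c'np$ with high probability. A semi-random graph can be coupled to contain such an Erd\H{o}s-R\'{e}nyi graph.

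With these weights, Corollary~\ref{cor:weighted} gives the rate $\sqrt{\log(n)/(npk)}$ against every semi-random adversary, for every $k\ge1$, once $c$ is large in terms of $h$. In \cite[Section 4.2]{LMS}, this rate requires $np\gtrsim\sqrt n$. If all $q_{ij}=O(p)$, then unit weights already suffice, because adding edges cannot decrease $\lambda$ and a Chernoff bound gives $d=O(np)$. This covers the stochastic block models of \cite[Section 3.2]{LMS} with $np\gtrsim\log(n)$ in place of $np\gtrsim\log^5(n)$.

\section{Analysis and Proofs of Main Results}\label{sec:analysis}
We state four lemmas and deduce the theorems from them. The lemmas are proved in Appendix~\ref{app:proofs}.

\subsection{Sensitivity, Fluctuations, and Bias}
Assume the hypotheses of Theorem~\ref{thm:fixed}. Define
\[
x_i\triangleq\hat\pi_i/\pi_i,\qquad K\triangleq\E\|\bm{x}\|_\infty ,
\]
and write $\bm{x}(\bm{z})$ for the value of $\bm{x}$ at the outcome $\bm{z}$. Since $\pi_*\ge1/(nh)\ge n^{-2}$ and $\bpi^\tran\bm{x}=1$, we have
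\[
0\le x_i\le n^2,\qquad 1\le K\le n^2 .
\]
Our error bounds will be linear in $K$, and they will imply $K=O(1)$ at the end.

Call an outcome good if one step of the empirical chain, started from $\bpi$, does not increase any coordinate by much. The set of good outcomes is
\[
\mathcal{A}\triangleq\bigl\{\bm{z}:(\bpi^\tran\hat S)_j\le(1+\gamma/2)\pi_j\text{ for all }j\bigr\}.
\]

\begin{lemma}[Good Outcomes]\label{lem:good}
$\Prob(\bm{Z}\notin\mathcal{A})\le\varepsilon^2n^{-5}$.
\end{lemma}

The main lemma is deterministic. It compares a good outcome with an arbitrary one, using sensitivities $\beta_l$ that depend only on the good outcome and the coordinate.

\begin{lemma}[Sensitivity]\label{lem:sens}
Let $\bm{z}\in\mathcal{A}$. Then $\hpi$ is unique at $\bm{z}$. For each $a\in[n]$, there is a nonnegative vector $\bm{\beta}$ with
\[
\|\bm{\beta}\|_2\le\frac{12h}{\sqrt{\gamma dk}},\qquad
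\|\bm{\beta}\|_\infty\le\frac{16h}{\gamma dk},
\]
such that every outcome $\bm{z}'$ satisfies
\begin{equation}\label{eq:sens}
|x_a(\bm{z}')-x_a(\bm{z})|\le\|\bm{x}(\bm{z}')\|_\infty\sum_{l:\,z_l\ne z'_l}\beta_l .
\end{equation}
\end{lemma}

The $\ell^2$ bound on $\bm{\beta}$ gives concentration around the vector $\bm{\mu}$, where $\mu_a$ is a median of $x_a$.

\begin{lemma}[Fluctuations]\label{lem:fluct}
For all $t>0$,
\begin{equation}\label{eq:tail}
\Prob\bigl(\bm{Z}\in\mathcal{A},\ \|\bm{x}-\bm{\mu}\|_\infty\ge48K\varepsilon t\bigr)\le8n^{1-t^2/4}.
\end{equation}
Moreover, $\E\|\bm{x}-\bm{\mu}\|_\infty\le97K\varepsilon$.
\end{lemma}

The $\ell^\infty$ bound on $\bm{\beta}$ shows that $\bm{x}$ is almost uncorrelated with each comparison. Hence $\E\hpi$ is almost stationary for $S$, which forces it to be close to $\bpi$.

\begin{lemma}[Bias]\label{lem:bias}
$\|\E\bm{x}-\bm{1}\|_\infty\le136K\varepsilon^2\le K\varepsilon$.
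\end{lemma}

\subsection{Proof of Theorem~\ref{thm:fixed}}
\begin{proof}
By Lemmas~\ref{lem:fluct} and~\ref{lem:bias},
\[
\|\bm{\mu}-\bm{1}\|_\infty\le\E\|\bm{x}-\bm{\mu}\|_\infty+\|\E\bm{x}-\bm{1}\|_\infty\le98K\varepsilon .
\]
It follows that
\[
K\le\|\bm{\mu}\|_\infty+\E\|\bm{x}-\bm{\mu}\|_\infty\le1+195K\varepsilon\le1+\tfrac{39}{40}K,
\]
so $K\le40$. Now use Lemma~\ref{lem:good} and \eqref{eq:tail} with $t=5$. With probability at least $1-9n^{-5}$, the outcome is good and
\[
\|\bm{x}-\bm{1}\|_\infty\le(240+98)K\varepsilon\le13520\,\varepsilon .
\]
Uniqueness holds on this event by Lemma~\ref{lem:sens}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
The degree of item $1$ is a sum of independent bits with mean at least $(n-1)p\ge0.9np$. A Chernoff bound gives
\[
\Prob(d<0.8np)\le e^{-np/180}\le n^{-5}.
\]
So, with probability at least $1-2n^{-5}$, the graph satisfies both $d\ge0.8np$ and \eqref{eq:gap}. For any such graph,
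\[
\varepsilon^2\le\frac{h^2\log(n)}{0.8\gamma^2npk}\le\frac{1}{0.8\cdot10240\cdot5}<\frac1{200^2}.
\]
Condition on the graph and apply Theorem~\ref{thm:fixed}. The claim follows with $C_1=C/\sqrt{0.8}$.
\end{proof}

\appendix

\section{Preliminaries}
We use two textbook inequalities.

\emph{Hoeffding's inequality} \cite[Theorem 2.8]{BLM}. If $X$ is a sum of independent centered variables that lie in intervals of lengths $r_l$, then $\Prob(X\ge t)\le\exp(-2t^2/\sum_lr_l^2)$ for $t>0$.

\emph{Talagrand's convex distance inequality} \cite[Theorem 4.1.1]{Talagrand}, \cite[Section 7.4]{BLM}. Let $\bm{Z}$ be a vector of independent bits. For a nonempty set $\mathcal{B}$ of outcomes, define
\[
\rho(\bm{z},\mathcal{B})\triangleq\sup_{\bm{\beta}\ge0,\ \|\bm{\beta}\|_2\le1}\ \min_{\bm{z}'\in\mathcal{B}}\sum_{l:\,z_l\ne z'_l}\beta_l .
\]
Then, for $t>0$,
\begin{equation}\label{eq:talagrand}
\Prob(\bm{Z}\in\mathcal{B})\,\Prob\bigl(\rho(\bm{Z},\mathcal{B})\ge t\bigr)\le e^{-t^2/4}.
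\end{equation}

We also need one identity. Since $\hat p_{ij}-p_{ij}$ is antisymmetric in $i$ and $j$, every vector $\bm{v}$ satisfies
\begin{equation}\label{eq:flow}
\bigl(\bm{v}^\tran(\hat S-S)\bigr)_j=\frac1d\sum_iw_{ij}(\hat p_{ij}-p_{ij})(v_i+v_j).
\end{equation}
The analogous identity holds for the difference of two empirical matrices.

\section{Proofs of the Lemmas}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:good}}
\begin{proof}
By \eqref{eq:flow} with $\bm{v}=\bpi$, the variable $(\bpi^\tran\hat S)_j/\pi_j-1$ is a sum of independent centered terms, one for each comparison involving $j$. Each of the $k$ terms on the edge $\{i,j\}$ lies in an interval of length at most $2hw_{ij}/(dk)$. Since $\sum_iw_{ij}^2\le d$, the squared lengths sum to at most $4h^2/(dk)$. Hoeffding's inequality and a union bound give
\[
\Prob(\bm{Z}\notin\mathcal{A})\le n\exp\Bigl(-\frac{\gamma^2dk}{8h^2}\Bigr)=n^{1-1/(8\varepsilon^2)}\le\varepsilon^2n^{-5}.
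\]
The last step uses $2^{y/8-6}\ge y$ for $y=\varepsilon^{-2}\ge200^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sens}}
\begin{proof}
Unprimed empirical quantities refer to $\bm{z}$, and primed ones refer to $\bm{z}'$. Expanding the square shows that, for every $\bm{u}$,
\begin{align*}
\langle\bm{u},(I-\hat S)\bm{u}\rangle_{\bpi}
&=\frac12\sum_{i,j}\pi_i\hat S_{ij}(u_i-u_j)^2\\
&\quad+\frac12\sum_j\bigl(\pi_j-(\bpi^\tran\hat S)_j\bigr)u_j^2 .
\end{align*}
Whatever the outcomes are, $\pi_i\hat p_{ij}+\pi_j\hat p_{ji}\ge\min\{\pi_i,\pi_j\}$. So the first term is at least $\Dir(\bm{u})/2$ by \eqref{eq:cond}. The second term is at least $-\gamma\|\bm{u}\|_{\bpi}^2/4$ because $\bm{z}\in\mathcal{A}$. With \eqref{eq:gap} and \eqref{eq:norms}, this gives, for all $\bm{u}\in\mathcal{H}$,
\begin{equation}\label{eq:energy}
\gamma\pi_*\|\bm{u}\|_\infty^2\le\Dir(\bm{u})\le4\langle\bm{u},(I-\hat S)\bm{u}\rangle_{\bpi}.
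\end{equation}

In particular, $I-\hat S$ is injective on $\mathcal{H}$ and has rank $n-1$. Hence $\hpi$ is unique, and $I-\hat S$ maps $\mathcal{H}$ onto $\{\bm{v}:\hpi^\tran\bm{v}=0\}$. We may therefore choose $\bm{u}\in\mathcal{H}$ that solves the Poisson equation
\begin{equation}\label{eq:poisson}
(I-\hat S)\bm{u}=(\bm{e}_a-\hat\pi_a\bm{1})/\pi_a .
\end{equation}
For this $\bm{u}$, the right side of \eqref{eq:energy} equals $4u_a\le4\|\bm{u}\|_\infty$. Thus
\begin{equation}\label{eq:u}
\|\bm{u}\|_\infty\le\frac4{\gamma\pi_*},\qquad\Dir(\bm{u})\le\frac{16}{\gamma\pi_*}.
\end{equation}

Multiply \eqref{eq:poisson} on the left by $(\hpi')^\tran$. Stationarity of $\hpi'$ for $\hat S'$ and the identity \eqref{eq:flow} give
\begin{align*}
x'_a-x_a&=(\hpi')^\tran(\hat S'-\hat S)\bm{u}\\
&=\frac1d\sum_{i<j}w_{ij}(\hat p'_{ij}-\hat p_{ij})(\hat\pi'_i+\hat\pi'_j)(u_j-u_i).
\end{align*}
Here $\hat\pi'_i\le\pi_i\|\bm{x}'\|_\infty$, and changing one comparison on $\{i,j\}$ changes $\hat p_{ij}$ by $1/k$. So \eqref{eq:sens} holds if, for each comparison $l$ on $\{i,j\}$, we set
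\[
\beta_l\triangleq\frac{2h\pi_*w_{ij}|u_i-u_j|}{dk}.
\]
The first bound in \eqref{eq:u} gives $\|\bm{\beta}\|_\infty\le16h/(\gamma dk)$. The second, with $w_{ij}\le1$ and \eqref{eq:cond}, gives
\begin{align*}
\|\bm{\beta}\|_2^2&\le\frac{4h^2\pi_*^2}{d^2k}\sum_{i<j}w_{ij}(u_i-u_j)^2\\
&\le\frac{8h^2\pi_*}{dk}\Dir(\bm{u})\le\frac{128h^2}{\gamma dk}.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Lemma~\ref{lem:fluct}}
\begin{proof}
Fix $a\in[n]$. By Markov's inequality, the set
\[
\mathcal{B}=\{\bm{z}':x_a(\bm{z}')\le\mu_a,\ \|\bm{x}(\bm{z}')\|_\infty\le4K\}
\]
has probability at least $1/2-1/4=1/4$. Suppose that $\bm{z}\in\mathcal{A}$ and $x_a(\bm{z})\ge\mu_a+48K\varepsilon t$, and take $\bm{\beta}$ from Lemma~\ref{lem:sens}. By \eqref{eq:sens},
\[
\sum_{l:\,z_l\ne z'_l}\beta_l\ge12\varepsilon t\quad\text{for all }\bm{z}'\in\mathcal{B}.
\]
Since $\gamma\le1$, we have $\|\bm{\beta}\|_2\le12\varepsilon/\sqrt{\log(n)}$, and so $\rho(\bm{z},\mathcal{B})\ge t\sqrt{\log(n)}$. By \eqref{eq:talagrand}, such outcomes $\bm{z}$ have total probability at most $4n^{-t^2/4}$. The lower tail is handled in the same way, with $x_a(\bm{z}')\ge\mu_a$ in the definition of $\mathcal{B}$. A union bound over $a$ proves \eqref{eq:tail}.

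For the expectation, integrate \eqref{eq:tail} on $\mathcal{A}$, and use $\|\bm{x}-\bm{\mu}\|_\infty\le n^2$ and Lemma~\ref{lem:good} on its complement:
\[
\E\|\bm{x}-\bm{\mu}\|_\infty\le48K\varepsilon\Bigl(2+\int_2^\infty8n^{1-t^2/4}\,dt\Bigr)+\varepsilon^2n^{-3}.
\]
The integral depends only on $n$ and tends to $0$. Since $K\ge1$, the right side is at most $97K\varepsilon$ for all $n\ge n_0$, if the universal constant $n_0$ is large enough.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bias}}
\begin{proof}
Fix a comparison $l$ and an item $a$. Form $\bm{Z}'$ from $\bm{Z}$ by replacing $Z_l$ with an independent copy. Then $\bm{Z}'$ has the law of $\bm{Z}$ and is independent of $Z_l$. By Lemmas~\ref{lem:sens} and~\ref{lem:good},
\begin{align*}
|\operatorname{Cov}(Z_l,x_a)|&=\bigl|\E\bigl[Z_l\bigl(x_a(\bm{Z})-x_a(\bm{Z}')\bigr)\bigr]\bigr|\\
&\le\frac{16hK}{\gamma dk}+\varepsilon^2n^{-3}\le\frac{17hK}{\gamma dk},
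\end{align*}
where the last step uses $h\log(n)/\gamma\le n^2$ and $K\ge1$. Averaging over the comparisons on an edge gives the same bound for $|\operatorname{Cov}(\hat p_{ij},x_a)|$.

Stationarity gives $\hpi^\tran(I-S)=\hpi^\tran(\hat S-S)$, and reversibility gives $(\hpi^\tran S)_j=\pi_j(S\bm{x})_j$. Hence, by \eqref{eq:flow},
\[
\bigl((I-S)\bm{x}\bigr)_j=\frac1d\sum_iw_{ij}(\hat p_{ij}-p_{ij})\Bigl(\frac{\pi_i}{\pi_j}x_i+x_j\Bigr).
\]
Let $\bm{b}=\E\bm{x}-\bm{1}$, which lies in $\mathcal{H}$. Taking expectations and using the covariance bound,
\begin{equation}\label{eq:residual}
\|(I-S)\bm{b}\|_\infty\le\frac{34h^2K}{\gamma dk}.
\end{equation}

It remains to invert $I-S$. The matrices $P_t=e^{-t(I-S)}$, $t\ge0$, are stochastic, so they do not increase the $\ell^\infty$ norm. For $T=2\log(n)/\gamma$, the bounds \eqref{eq:norms}, \eqref{eq:gap}, and $\pi_*\ge n^{-2}$ give
\[
\|P_T\bm{b}\|_\infty\le n\|P_T\bm{b}\|_{\bpi}\le ne^{-\gamma T}\|\bm{b}\|_{\bpi}\le\tfrac12\|\bm{b}\|_\infty .
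\]
Since $\bm{b}=P_T\bm{b}+\int_0^TP_t(I-S)\bm{b}\,dt$, we conclude from \eqref{eq:residual} that
\[
\|\bm{b}\|_\infty\le2T\|(I-S)\bm{b}\|_\infty\le136K\varepsilon^2.\qedhere
\]
\end{proof}

\end{document}
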